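\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\a}{\mathbf{a}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Beating Uniform Play Takes Exponentially Many Samples:\\ Optimal Hardness of Nash Learning via Coordinate-wise Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much of the Nash gap of an $m$-player general-sum Markov game can be removed with limited data. With $A$ actions per player and horizon $H$, uniformly random play uses no data and has total gap at most $(1-1/A+o(1))mH$ as $m$ grows. We prove that this is optimal: any algorithm, offline or online, that brings the gap below $(1-1/A-\delta)mH$ in every game needs $\Omega(\exp((\delta/A)^{O(1)}m))$ samples. Earlier lower bounds for the total gap only ruled out a small constant fraction of $mH$. Under unilateral coverage with coefficient $C$, we show that learning can be all or nothing. On our instances $C/\mathrm{poly}$ samples do not beat uniform play, even with a simulator, while $C\cdot\mathrm{poly}$ samples make the gap vanish. The main tool is a linear-size amplification theorem for Brouwer fixed points, which reduces approximately fixing almost all coordinates to approximately fixing one percent of them. It also shows that beating uniform play is PPAD-hard in succinct games, and in bounded-degree graphical games under the PCP conjecture for PPAD.
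\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning (MARL), several self-interested players act in a shared and unknown environment. The usual model is the general-sum Markov game, and the usual goal is a Nash equilibrium (NE). Progress toward this goal is measured by the \emph{gap} of a strategy, which is the sum over the players of what each could gain by deviating.

Offline MARL asks for a small gap from a fixed dataset. The key condition there is \emph{unilateral coverage}: the data should cover an NE together with every deviation by a single player \cite{cd1,zhong}. Cui and Du \cite{cd2} showed that this condition suffices in $m$-player games. After a warm-up, their strategy-wise bonus gives a gap of order $\sqrt{C/n}$ up to polynomial factors, where $C$ is the coverage coefficient and $n$ is the sample size.

Coverage is what lets this result escape the \emph{curse of multiagents}. Without it, Rubinstein \cite{rub} proved that exponentially many samples are needed to bring the average regret of the players below some small constant. This leaves a wide range open. In a one-shot game with $A$ actions per player, uniform play has average regret at most $1-1/A$. Rubinstein's theorem does not exclude an efficient learner that reaches average regret $0.01$, or one that makes $99\%$ of the players nearly best respond. Such a learner would be adequate for many purposes, and coverage would then matter only for high accuracy. This leads to the following question.
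\begin{center}
\emph{Without good coverage, can any sample-efficient algorithm achieve a smaller gap\\ than letting every player act uniformly at random?}
\end{center}
We show that the answer is no.

\subsection{Main Novelties and Contributions}

\textbf{1. Coordinate-wise amplification.}
From any Lipschitz self-map $f$ of a cube we build a Lipschitz map $\theta$ whose dimension is larger by a factor $\mathrm{poly}(1/\eta)$. Any point that $\theta$ nearly fixes in more than an $\eta$ fraction of the coordinates reveals an approximate fixed point of $f$ (Theorem~\ref{thm:amp}).

\noindent\textbf{2. The optimal gap for subexponential data.}
Improving on uniform play by $\delta$ per player and timestep takes $\Omega(\exp((\delta/A)^{O(1)}m))$ samples (Theorem~\ref{thm:main}). This holds with one state, noiseless rewards and adaptive sampling. The threshold $1-1/A$ is exact, and the exponent must shrink polynomially with $\delta$ (Proposition~\ref{prop:upper}). As a consequence, no subexponential learner can guarantee that more than a $1/A+o(1)$ fraction of the players best respond. A random joint action already achieves $1/A$ (Corollary~\ref{cor:weak}).

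\noindent\textbf{3. An all-or-nothing law for unilateral coverage.}
For coverage coefficients $C$ ranging from polynomial to exponential in $m$, we give instances on which $o(C/(mA))$ offline and online samples do not beat uniform play (Theorem~\ref{thm:cov}). The algorithm of \cite{cd2} solves the same instances with $C\cdot\mathrm{poly}$ offline samples. Its linear dependence on $C$ therefore cannot be reduced by adding a simulator or by accepting any nontrivial accuracy.

\noindent\textbf{4. Optimal computational hardness.}
The reduction is efficient and local. It gives the same threshold for PPAD-hardness of succinct games. It also shows that the PCP conjecture for PPAD \cite{bpr}, with any constants, implies the optimal constant for bounded-degree graphical games (Theorem~\ref{thm:ppad}).

\subsection{Technical Overview of Coordinate-wise Amplification}

Consider first a minority game \cite{cz}. The players are split into large groups, and a player is paid for choosing the least popular action in its group. If that action is predictable from the mixed strategies, at most a $1/A$ fraction of the group is paid, although any member could be paid by switching. The average regret is then $1-1/A$. The only escape is a near tie, where sampling noise decides which action is paid.

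To close this escape we shift the thresholds at which ties occur. Let $x_k$ be the rescaled popularity difference of two actions in group $k$, and compare it with a threshold $\theta_k(x)$. The map $\theta$ should be Lipschitz, so that noise does not matter, and it should stay away from $x$ in \emph{almost every} coordinate. By Brouwer's theorem this fails at some $x$, so we need all such $x$ to be hard to find. The hard maps $f$ of \cite{rub} are only guaranteed to move a small constant fraction of the coordinates.

We build $\theta$ one digit at a time. In each round the coordinates that still agree with $\theta$ are averaged within cells, and $f$ applied to these averages supplies the next digit. Since $f$ moves the averages, a constant fraction of the agreeing weight drops out. Two difficulties remain. The survivors may hide in cells that $f$ does not move, and an average over few survivors is unstable. We handle the first by indexing the coordinates by walks on an expander, and the second by reweighting every cell to mass at most one. Each round then costs a constant factor in both dimension and Lipschitz constant, and $O(\log(1/\eta))$ rounds suffice.

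\subsection{Related Work}

\textbf{Offline Multi-agent RL.}
Unilateral coverage was introduced in \cite{cd1,zhong}. Later work obtained sharp rates for zero-sum games \cite{yan}, allowed general function approximation \cite{zbj}, and used KL regularization in place of pessimism \cite{chenzhang}. These papers describe what well-covered data can achieve. Our concern is what remains possible when the data are too few for their coverage.

\noindent\textbf{Online Multi-agent RL and Query Complexity.}
Coarse correlated equilibria can be learned online with polynomially many samples \cite{jin,song}. For NE with two actions, Babichenko \cite{bab} proved an exponential query bound for well-supported equilibria at a tiny constant accuracy, and asked for larger constants. Chen, Cheng and Tang \cite{cct} obtained $2^{\Omega(m/\log m)}$ for approximate NE by replacing each player with a group, a device that we also use. The closest result to ours is Rubinstein's bound of $2^{\Omega(m)}$ \cite[Corollary 1.9]{rub}. It applies when all but a small constant fraction of the players must have small constant regret.

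\noindent\textbf{Hardness of Approximation.}
Deligkas et al.\ \cite{dfhm} proved PPAD-hardness of $\epsilon$-NE in two-action graphical games for all $\epsilon<1/2$. That result concerns the worst-off player, so it gives no constant bound on the average regret. Deng et al.\ \cite{deng} amplify hardness for games with constantly many players, whose actions are sequences of original actions. Their use of sequences prompted the round-by-round design of our algorithm. Here the action sets stay fixed. Amplification by expander walks goes back to \cite{aks} and is central to Dinur's proof of the PCP theorem \cite{dinur}. Our conclusion is an analogue for equilibria of H{\aa}stad's theorem that a random assignment is optimal for Max-E3SAT \cite{hastad}. Our base map follows Hirsch, Papadimitriou and Vavasis \cite{hpv}, with error-correcting codes as in \cite{rub}.

\section{Preliminaries}

\textbf{Notations.}
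For $x\in\R^N$ we write $\|x\|_1=\sum_k|x_k|$ and $\|x\|=\|x\|_1/N$. Lipschitz constants refer to $\|\cdot\|$ unless stated otherwise. A point $y$ is an \emph{$\epsilon$-fixed point} of $f$ if $\|f(y)-y\|\le\epsilon$. We write $\avg$ for a uniform average, $\proj_I$ for the projection onto an interval $I$, and $(t)_+=\max\{t,0\}$. Products of vectors are entrywise.

\noindent\textbf{Multi-player General-sum Markov Game.}
There are $m$ players with $A\ge2$ actions each, $S$ states, a horizon $H$ and an initial state $s_1$. At timestep $h$, the state $s$ and the joint action $\a\in[A]^m$ determine the distribution of a reward vector in $[0,1]^m$ and of the next state. As in \cite{cd2}, a strategy $\pi$ consists of distributions $\pi_{h,j}(\cdot|s)$ on $[A]$, and the players draw their actions independently. Let $V_j^\pi$ be the expected total reward of player $j$. We set
\[
\reg_j(\pi)=\max_{\pi'_j}V_j^{\pi'_j,\pi_{-j}}-V_j^\pi,\qquad \Gap(\pi)=\sum_{j\in[m]}\reg_j(\pi).
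\]
An NE is a strategy with gap zero. A \emph{one-shot} game has $S=H=1$. In a one-shot game, $\pi$ is an \emph{$(\epsilon,\delta)$-weak NE} if all but a $\delta$ fraction of the players have regret at most $\epsilon$ \cite{bpr}.

\noindent\textbf{Learners.}
A learner with $n$ samples chooses $n$ triples $(h,s,\a)$, adaptively and possibly at random. For each it sees the rewards of all players and the next state. It then outputs a strategy $\widehat\pi$. Its computation is unrestricted. This model includes online interaction. It also includes offline data drawn from distributions that do not depend on the game, since the learner can generate such data itself.

\noindent\textbf{Unilateral Coverage.}
Suppose the offline pairs $(s,\a)$ at timestep $h$ are drawn independently from $d_h$, and let $p_{\min}$ be the smallest positive value of $d_h(s,\a)$. With $d_h^\pi$ the distribution of $(s_h,\a_h)$ under $\pi$, the unilateral coefficient is
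\[
C(\pi)=\max_{h,j,\pi'_j,s,\a}\ d_h^{\pi'_j,\pi_{-j}}(s,\a)/d_h(s,\a).
\]
We use the following guarantee \cite[Theorem 4]{cd2} for upper bounds only. Given $n\ge8\log(SA^mH/\zeta)/p_{\min}$ samples per timestep, with probability $1-\zeta$ the algorithm \textsf{SBSM} satisfies, for every NE $\pi^*$,
\begin{equation}\label{eq:cd}
\Gap(\widehat\pi)\le4mH^2S\sqrt{2C(\pi^*)\,\iota\log(\mathcal N)/n},
\end{equation}
where $\iota=32\log(16A^mmSHn/\zeta)$ and $\log\mathcal N=O(mA\log(mASHn))$.

\noindent\textbf{End-of-Line.}
A \emph{line instance} of size $\nu$ is a directed graph on $\{0,1\}^\nu$, possibly with loops, in which all in-degrees and out-degrees are at most one and $0^\nu$ has no predecessor. A query to a vertex returns its predecessor and successor. An \emph{end} is a vertex with no successor, or a vertex other than $0^\nu$ with no predecessor. Finding an end of a graph given by circuits is the defining problem of PPAD \cite{papa}.

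\noindent\textbf{Expanders and Codes.}
The lower bounds rely on two standard constructions.
\begin{itemize}
\item For all $B\ge1$ and $D\ge3$ there is a directed multigraph on $[B]$ with all in-degrees and out-degrees $D$ whose random-walk matrix $P$ satisfies $\|P-\mathbf 1\mathbf 1^\top/B\|_{\mathrm{op}}\le2/\sqrt D$. It is read off a bipartite Ramanujan multigraph \cite{mss} and can be built in polynomial time \cite{cohen}.
\item There is a rational constant $\rho\in(0,1/2)$ such that, for every $\nu$, messages of $\nu+2$ bits have codewords in $\{\pm1\}^\ell$ with $\ell=O(\nu)$, any two of which differ in at least $\rho\ell$ positions. Encoding, and decoding from up to $\rho\ell$ errors, take polynomial time \cite{justesen}.
\end{itemize}

\section{An Amplification Algorithm for Brouwer Fixed Points}\label{sec:amp}

Let $f:[-1,1]^B\to[-1,1]^B$ be $L$-Lipschitz, and fix $\epsilon\in(0,1]$ and $\eta\in(0,1/2]$. We set
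\[
\lambda=\epsilon/6,\qquad\tau=\epsilon/16,\qquad D=\lceil2^{17}/\tau^4\rceil,\qquad T=1+\lceil(10/\tau)\ln(2/\eta)\rceil.
\]
Take the degree-$D$ expander on $[B]$. The coordinates of the new map are its $N=BD^{T-1}$ walks with $T-1$ edges. A walk $k$ visits the vertices $b_1(k),\dots,b_T(k)$. In round $i$ the walks are partitioned into the \emph{cells} $K^i_b=\{k:b_i(k)=b\}$, each of size $D^{T-1}$. Algorithm~\ref{alg:frz} defines the map $\theta:\R^N\to\R^N$.

\begin{algorithm}[ht]
\caption{\textbf{F}ilter + \textbf{R}eweight + \textbf{Z}oom (\textsf{FRZ})}\label{alg:frz}
\begin{algorithmic}
\STATE Input: $x\in\R^N$.
\STATE Initialization: $x^1=x$ and $w^0_k=1$ for all $k$.
\FOR{round $i=1,\dots,T$}
\STATE Filter: $v^i_k=w^{i-1}_k\cdot\proj_{[0,1]}(3-|x^i_k|)$ for all $k$.
\STATE Reweight: $Z^i_b=\tau+\avg_{k\in K^i_b}v^i_k$ for all $b$, and $w^i_k=v^i_k/Z^i_{b_i(k)}$ for all $k$.
\STATE Average: $y^i_b=\proj_{[-1,1]}\big(\avg_{k\in K^i_b}w^i_kx^i_k\big)$ for all $b$.
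\STATE Zoom: $x^{i+1}_k=\big(x^i_k-f_{b_i(k)}(y^i)\big)/\lambda$ for all $k$.
\ENDFOR
\STATE Output $\theta_k(x)=\sum_{i=1}^T\lambda^{i-1}f_{b_i(k)}(y^i)$ for all $k$.
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees for \textsf{FRZ}}

\begin{theorem}\label{thm:amp}
For all $\epsilon\in(0,1]$ and $L\ge1$ there is $\kappa\ge1$ such that the following hold for all $B$, $\eta$ and $f$ as above.
\begin{enumerate}
\item[(a)] $N\le\eta^{-\kappa}B$, $T\le\kappa\ln(1/\eta)$, and $\theta$ takes values in $[-2,2]^N$.
\item[(b)] $\theta$ is $\eta^{-\kappa}$-Lipschitz.
\item[(c)] If $|x_k-\theta_k(x)|\le\eta^\kappa$ for more than $\eta N$ coordinates $k$, then one of $y^1,\dots,y^T$ is an $\epsilon$-fixed point of $f$.
\end{enumerate}
\end{theorem}

We will apply Theorem~\ref{thm:amp} to the following base map. It is a variant of Rubinstein's hard map for the Euclidean norm \cite[Theorem 1.4]{rub}. We include a proof because we need Lipschitz continuity in $\|\cdot\|$.

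\begin{proposition}\label{prop:base}
There are absolute constants $\epsilon_0,L_0,c_1$ with the following property. For each $\nu\ge1$ there is $B\le c_1\nu$ such that every line instance of size $\nu$ defines an $L_0$-Lipschitz map $f:[-1,1]^B\to[-1,1]^B$. Evaluating $f(y)$ takes two queries, and if $y$ is an $\epsilon_0$-fixed point, the same two queries identify an end.
\end{proposition}

The proofs for this section are in Appendix~\ref{apx:amp}.

\section{Hard Instances and Analyses for Multi-player General-sum Markov Game}\label{sec:game}

We now turn $f$ into a one-shot game $\G(f,\delta)$ for $\delta\in(0,1)$. Run the construction of Section~\ref{sec:amp} with $\eta=\delta/(2A^2)$, and let $\beta=\delta/(8A)$. Form $N$ groups of $M=\lfloor m/N\rfloor$ players. The remaining players always receive reward $0$.

Let $z=(z_k)_{k\in[N]}$ be a list of distributions on $[A]$. For each pair of actions $a<a'$ define
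\[
F^{aa'}(z)=x-\theta(x),\qquad\text{where }x_k=\big(z_k(a)-z_k(a')\big)/\beta .
\]
The \emph{target} of group $k$ at $z$ is chosen by a knockout. Start with candidate $1$. For $a'=2,\dots,A$, replace the current candidate $a$ by $a'$ if $F_k^{aa'}(z)>0$. The last candidate is the target.

For a joint action $\a$, let $z_k(\a)$ be the empirical distribution of the actions in group $k$. A member of group $k$ receives reward $1$ if its action is the target of group $k$ at $z(\a)$, and $0$ otherwise. For a strategy $\pi$ we write $z(\pi)=\E_{\a\sim\pi}z(\a)$.

\begin{proposition}\label{prop:game}
There is $\kappa'$, depending only on $\epsilon$ and $L$, such that the following holds with $W=(A/\delta)^{\kappa'}$ whenever $m\ge WB$. For any $z$, computing all the vectors $F^{aa'}(z)$ takes at most $W$ evaluations of $f$. If $\Gap(\pi)<(1-1/A-\delta)m$ in $\G(f,\delta)$, then one of the evaluations made for $z=z(\pi)$ is at an $\epsilon$-fixed point of $f$.
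\end{proposition}

\subsection{Sample Complexity Lower Bounds}

Propositions~\ref{prop:base} and~\ref{prop:game} lead to our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\ge1$ with the following property. For all $m$, $H$, $A\ge2$ and $\delta\in(0,1)$, there is a distribution over Markov games with one state and deterministic rewards in $\{0,1\}$ under which every learner with $n$ samples satisfies
\[
\P\Big[\Gap(\widehat\pi)<\Big(1-\frac1A-\delta\Big)mH\Big]\le3(n+1)\exp\big(-(\delta/A)^c\,m\big).
\]
\end{theorem}

The threshold is attained without data, even in games with many states. The reason is that few players can influence the next state, as observed for general outcomes by Al-Najjar and Smorodinsky \cite{ans}.

\begin{proposition}\label{prop:upper}
In every Markov game, uniform play has gap at most $(1-1/A)mH+H^2\sqrt{mA\ln S}$. Moreover, for each $m'\in[m]$ there is a learner that uses $A^{m'}\mathrm{poly}(m,A,S,H)$ uniformly drawn offline samples and, with probability $0.99$, achieves
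\[
\Gap(\widehat\pi)\le(1-1/A)(m-m')H+H^2\sqrt{mA\ln S}+1 .
\]
\end{proposition}

Fix $A$, $S$ and $H$. The two results show that the best gap that can be guaranteed with $e^{o(m)}$ samples is $(1-1/A\pm o(1))mH$. For fixed $\delta\in(0,1-1/A)$, the least sample size $n$ that guarantees a gap below $(1-1/A-\delta)mH$ with probability $2/3$ satisfies
\[
(\delta/A)^c\,m-O(1)\le\ln n\le2\delta m\ln A+o(m).
\]
Theorem~\ref{thm:main} also limits how many players can be nearly satisfied.

\begin{corollary}\label{cor:weak}
Fix $A\ge2$ and $\epsilon,\delta\in[0,1)$ with $(1-\epsilon)(1-\delta)>1/A$. Finding an $(\epsilon,\delta)$-weak NE with constant probability takes $e^{\Omega(m)}$ samples. The condition is sharp at $\epsilon=1-1/l$ for each $l\in[A]$: without any samples, one can give an expected $l/A$ fraction of the players regret at most $1-1/l$.
\end{corollary}

Next we consider data that do cover an NE.

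\begin{theorem}\label{thm:cov}
Let $\delta\in(0,1)$ and $mA\le C\le\exp((\delta/(2A))^cm)$. There are a fixed data distribution with $p_{\min}\ge1/C$ and a distribution over one-state Markov games of horizon $H$ such that each game has an NE $\pi^*$ with $C(\pi^*)\le C$, and every learner with a total of $n$ offline and adaptive samples satisfies
\[
\P\Big[\Gap(\widehat\pi)<\Big(1-\frac1A-\delta\Big)mH\Big]\le\frac{4mA\,(n+2/\delta)}{C}.
\]
\end{theorem}

By \eqref{eq:cd}, \textsf{SBSM} reaches gap $\epsilon mH$ on these games from $C\cdot\mathrm{poly}(m,A,H,1/\epsilon)$ offline samples. So the whole transition from uniform play to an approximate NE takes place within polynomial factors of $n=C$.

\subsection{Computational Hardness}

In a \emph{graphical game}, the players are the vertices of an undirected graph. Each reward depends only on the actions of the player and its neighbors.

\begin{theorem}\label{thm:ppad}
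Fix $A\ge2$ and $\delta\in(0,1-1/A)$. Consider the problem of finding a strategy with gap below $(1-1/A-\delta)m$ in a one-shot game with $A$ actions and rewards in $\{0,1\}$.
\begin{enumerate}
\item[(a)] The problem is PPAD-hard when the rewards are given by a Boolean circuit.
\item[(b)] Fix any $\epsilon_1,\delta_1\in(0,1)$ and $\Delta$. Finding an $(\epsilon_1,\delta_1)$-weak NE of a two-action graphical game of degree $\Delta$ reduces in polynomial time to this problem on graphical games of bounded degree. The number of players grows by a constant factor.
\end{enumerate}
\end{theorem}

The PCP conjecture for PPAD \cite{bpr} asserts that the weak NE problem in (b) is PPAD-hard for some $\epsilon_1,\delta_1$, already for polymatrix games of degree three. The reduction itself is unconditional. The proofs for this section are in Appendix~\ref{apx:game}.

\section{Conclusion}

We determined the smallest Nash gap that subexponential data can guarantee in many-player Markov games. It is the gap of uniform play. Any constant improvement requires structure in the game, data that are informative about an equilibrium, or a solution concept beyond independent Markov strategies.

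Several questions remain. Our bounds place the exponent of the sample complexity between two powers of $\delta$, and we do not know the right power. We also do not know whether the condition in Corollary~\ref{cor:weak} is sharp when $1/(1-\epsilon)$ is not an integer. Finally, it would be interesting to prove the same threshold for communication complexity, where each player knows its own reward function.

\begin{thebibliography}{99}\small
\bibitem{aks} M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi. Deterministic simulation in LOGSPACE. STOC, 1987.
\bibitem{ans} N.~Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \emph{J. Economic Theory}, 2000.
\bibitem{bab} Y.~Babichenko. Query complexity of approximate Nash equilibria. \emph{J. ACM}, 2016.
\bibitem{bpr} Y.~Babichenko, C.~Papadimitriou and A.~Rubinstein. Can almost everybody be almost happy? ITCS, 2016.
\bibitem{cz} D.~Challet and Y.-C.~Zhang. Emergence of cooperation and organization in an evolutionary game. \emph{Physica A}, 1997.
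\bibitem{chenzhang} C.~Chen and Y.~Zhang. Pessimism-free offline learning in general-sum games via KL regularization. arXiv:2605.00264, 2026.
\bibitem{cct} X.~Chen, Y.~Cheng and B.~Tang. Well-supported versus approximate Nash equilibria: query complexity of large games. ITCS, 2017.
\bibitem{cohen} M.~B.~Cohen. Ramanujan graphs in polynomial time. FOCS, 2016.
\bibitem{cd1} Q.~Cui and S.~S.~Du. When is offline two-player zero-sum Markov game solvable? arXiv:2201.03522, 2022.
\bibitem{cd2} Q.~Cui and S.~S.~Du. Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. arXiv:2206.00159, 2022.
\bibitem{dfhm} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Tight inapproximability for graphical games. AAAI, 2023.
\bibitem{deng} X.~Deng, N.~Li, Z.~Wang and J.~Zhang. Hardness amplification for approximate Nash equilibrium with constantly many players. arXiv:2610.25608, 2026.
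\bibitem{dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 2007.
\bibitem{hastad} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM}, 2001.
\bibitem{hpv} M.~Hirsch, C.~Papadimitriou and S.~Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 1989.
\bibitem{jin} C.~Jin, Q.~Liu, Y.~Wang and T.~Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
\bibitem{justesen} J.~Justesen. A class of constructive asymptotically good algebraic codes. \emph{IEEE Trans. Information Theory}, 1972.
\bibitem{mss} A.~Marcus, D.~Spielman and N.~Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. FOCS, 2015.
\bibitem{papa} C.~Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{JCSS}, 1994.
\bibitem{rub} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016. arXiv:1606.04550.
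\bibitem{song} Z.~Song, S.~Mei and Y.~Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.
\bibitem{yan} Y.~Yan, G.~Li, Y.~Chen and J.~Fan. Model-based reinforcement learning for offline zero-sum Markov games. arXiv:2206.04044, 2022.
\bibitem{zbj} Y.~Zhang, Y.~Bai and N.~Jiang. Offline learning in Markov games with general function approximation. arXiv:2302.02571, 2023.
\bibitem{zhong} H.~Zhong, W.~Xiong, J.~Tan, L.~Wang, T.~Zhang, Z.~Wang and Z.~Yang. Pessimistic minimax value iteration: provably efficient equilibrium learning from offline datasets. arXiv:2202.07511, 2022.
\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:amp}}\label{apx:amp}

\subsection{Analysis of \textsf{FRZ}}

The following facts are immediate from Algorithm~\ref{alg:frz}. For every round $i$, walk $k$ and vertex $b$,
\begin{equation}\label{eq:facts}
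0\le v^i_k\le w^{i-1}_k,\qquad w^i_k\le w^{i-1}_k/\tau,\qquad\avg_{k\in K^i_b}w^i_k\le1,\qquad w^i_k>0\iff v^i_k>0\implies|x^i_k|<3.
\end{equation}
Since the cells of a round have equal size, the average over $b$ of the cell averages is the average over all walks.

\begin{lemma}\label{lem:lip}
The map $\theta$ is $\Lambda^T$-Lipschitz, where $\Lambda=10L/(\tau\lambda)$.
\end{lemma}

\begin{proof}
Run the algorithm on $x$ and on $\tilde x$, and mark the second run with tildes. Let $\omega^i=\min\{w^i,\tilde w^i\}$ entrywise, and set
\[
\Delta_i=\|w^{i-1}-\tilde w^{i-1}\|+\|\omega^{i-1}(x^i-\tilde x^i)\|,\qquad\text{so that }\Delta_1=\|x-\tilde x\|.
\]
The filter factor is $1$-Lipschitz in $x^i_k$ and lies in $[0,1]$, so $\|v^i-\tilde v^i\|\le\Delta_i$. Within one cell, dropping indices,
\[
\avg\Big|\frac vZ-\frac{\tilde v}{\tilde Z}\Big|\le\frac{\avg|v-\tilde v|}{Z}+\frac{\avg\tilde v}{\tilde Z}\cdot\frac{|Z-\tilde Z|}{Z}\le\frac2\tau\avg|v-\tilde v|.
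\]
Together with $\omega^i\le\omega^{i-1}/\tau$, this gives
\[
\|w^i-\tilde w^i\|\le2\Delta_i/\tau,\qquad\|\omega^i(x^i-\tilde x^i)\|\le\Delta_i/\tau.
\]
If $w^i_k\ne\tilde w^i_k$, the run with the larger weight has residual at most $3$ in absolute value by \eqref{eq:facts}. Hence
\[
|w^i_kx^i_k-\tilde w^i_k\tilde x^i_k|\le\omega^i_k|x^i_k-\tilde x^i_k|+3|w^i_k-\tilde w^i_k|.
\]
It follows that $\|y^i-\tilde y^i\|\le7\Delta_i/\tau$, and so $\|f(y^i)-f(\tilde y^i)\|\le7L\Delta_i/\tau$. Since $\omega^i$ averages to at most one on each cell of round $i$,
\[
\|\omega^i(x^{i+1}-\tilde x^{i+1})\|\le\frac{\|\omega^i(x^i-\tilde x^i)\|+\|f(y^i)-f(\tilde y^i)\|}{\lambda}\le\frac{8L\Delta_i}{\tau\lambda}.
\]
Therefore $\Delta_{i+1}\le\Lambda\Delta_i$. Finally,
\[
\|\theta(x)-\theta(\tilde x)\|\le\sum_{i=1}^T\lambda^{i-1}\frac{7L}{\tau}\Delta_i\le\frac{14L}{\tau}\Lambda^{T-1}\Delta_1\le\Lambda^T\Delta_1.\qedhere
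\]
\end{proof}

\begin{lemma}\label{lem:loss}
If $i<T$ and $\|f(y^i)-y^i\|>\epsilon$, then $\avg_bZ^{i+1}_b\le1-\tau$.
\end{lemma}

\begin{proof}
Fix $b$ and let $g=f_b(y^i)\in[-1,1]$. Write a bar for the average over $K^i_b$. Then
\[
\overline{w^ix^i}-g=\overline{v^{i+1}(x^i-g)}+\overline{(w^i-v^{i+1})(x^i-g)}-\big(1-\overline{w^i}\big)g.
\]
By \eqref{eq:facts}, $|x^i_k-g|=\lambda|x_k^{i+1}|\le3\lambda$ wherever $v^{i+1}_k>0$, and $|x^i_k-g|\le4$ wherever $w^i_k>0$. Projecting onto $[-1,1]$ does not increase the distance to $g$, so
\[
|y^i_b-g|\le3\lambda+4\big(\overline{w^i}-\overline{v^{i+1}}\big)+\big(1-\overline{w^i}\big)\le3\lambda+4\big(1-\overline{v^{i+1}}\big).
\]
Averaging over $b$ gives $\epsilon<\epsilon/2+4(1-\avg_kv^{i+1}_k)$, that is, $\avg_kv^{i+1}_k<1-2\tau$. The claim follows from $\avg_bZ^{i+1}_b=\tau+\avg_kv^{i+1}_k$.
\end{proof}

\begin{lemma}\label{lem:surv}
If none of $y^1,\dots,y^T$ is an $\epsilon$-fixed point, then at most $\eta N$ coordinates satisfy $|x_k-\theta_k(x)|\le2\lambda^T$.
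\end{lemma}

\begin{proof}
Let $U$ be the set of these coordinates. Since $x_k-\theta_k(x)=\lambda^Tx_k^{T+1}$, every $k\in U$ has $|x^{T+1}_k|\le2$. From $|x^i_k|\le1+\lambda|x^{i+1}_k|$ we get $|x^i_k|\le2$ for all $i$. So the filter factor of $k$ equals $1$ in every round, and
\[
w^T_k\prod_{i=1}^TZ^i_{b_i(k)}=1\qquad\text{for all }k\in U.
\]
By H\"older's inequality and $\avg_kw^T_k\le1$,
\begin{equation}\label{eq:holder}
\frac{|U|}N\le\avg_k\Big(w^T_k\prod_{i=1}^TZ^i_{b_i(k)}\Big)^{1/5}\le\Big(\avg_k\prod_{i=1}^T\big(Z^i_{b_i(k)}\big)^{1/4}\Big)^{4/5}.
\end{equation}
We have $Z^1_b\le2$. For $i\ge2$, the cell $K^i_b$ lies in the union of at most $D$ cells of round $i-1$, so \eqref{eq:facts} gives $Z^i_b\le\tau+D\le2D$. Thus for $i\ge2$ the function $(Z^i)^{1/4}$ is at most $(2D)^{1/4}$. By Lemma~\ref{lem:loss} and concavity, its mean is at most $1-\tau/4$.

Our choice of $D$ gives $(2/\sqrt D)(2D)^{1/4}\le\tau/8$. For a uniform $k$, the sequence $b_2(k),\dots,b_T(k)$ is a random walk with a uniform start. By Lemma~\ref{lem:walk}, the right side of \eqref{eq:holder} is at most
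\[
\big(2^{1/4}(1-\tau/8)^{T-1}\big)^{4/5}\le2e^{-\tau(T-1)/10}\le\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
We have $|\theta_k|\le1/(1-\lambda)\le2$. The numbers $D,\Lambda,\lambda,\tau$ depend only on $\epsilon$ and $L$, and $T=O(\tau^{-1}\ln(1/\eta))$. So there is $\kappa=\kappa(\epsilon,L)$ for which $T\le\kappa\ln(1/\eta)$ and each of $D^T,\Lambda^T,\lambda^{-T}$ is at most $\eta^{-\kappa}$. This proves (a). Lemmas~\ref{lem:lip} and~\ref{lem:surv} give (b) and (c).
\end{proof}

\subsection{The Base Map}

We first define a map on a cone over the graph, and then transfer it to a cube. In this subsection, distances in $\R^V$ are measured by $\|\cdot\|_1$ and distances in cubes by $\|\cdot\|$.

Replace each vertex of the line instance by a directed path on four vertices, with the incoming edge attached to the first and the outgoing edge to the last. The new vertex set is $V=\{0,1\}^\nu\times\{0,1,2,3\}$. Call a vertex even or odd according to its second component. Every vertex lies on an edge, every edge joins an even and an odd vertex, and every cycle has length at least four. Let $o=(0^\nu,0)$. Every sink, and every source other than $o$, identifies an end.

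Let $\Gamma\subset\R^V$ be the union of the segments $[e_u,e_v]$ over all edges $(u,v)$, where the $e_v$ are the standard basis vectors. Let $\dist$ be the path metric on $\Gamma$ in which edges have length one. Checking two points on equal, adjacent and disjoint edges gives
\begin{equation}\label{eq:metric}
\min\{\dist(p,p'),1\}\le\|p-p'\|_1\le2\min\{\dist(p,p'),1\}.
\end{equation}
For $t\in[-1,1]$, let $\sigma_t(p)$ be the result of moving $p$ a signed distance $t$ along the direction of the edges, stopping if the path ends. This motion satisfies $\dist(\sigma_t(p),\sigma_{t'}(p'))\le\dist(p,p')+|t-t'|$. By \eqref{eq:metric},
\begin{equation}\label{eq:shift}
\|\sigma_t(p)-\sigma_{t'}(p')\|_1\le2\|p-p'\|_1+2|t-t'|.
\end{equation}
On the cone $X=\{\alpha p:\alpha\ge0,\ p\in\Gamma\}$ define
\[
\Phi(\alpha p)=\begin{cases}
e_o,&\alpha\le1/4,\\
\max\{p_o,\,2-4\alpha\}\,e_o,&1/4\le\alpha\le1/2,\\
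\max\{p_o,\,4\alpha-2\}\,\sigma_{-1}(p),&1/2\le\alpha\le3/4,\\
\sigma_{\min\{8\alpha-7,\,1\}}(p),&\alpha\ge3/4.
\end{cases}
\]
The cases agree where they overlap. At $\alpha=1/2$ this is because $p_o>0$ implies $\sigma_{-1}(p)=e_o$.

\begin{lemma}\label{lem:cone}
The map $\Phi:X\to X$ is $40$-Lipschitz. If $\|\Phi(\xi)-\xi\|_1\le1/50$, then the largest coordinate of $\xi$ is at a sink or at a source other than $o$.
\end{lemma}

\begin{proof}
For $\xi=\alpha p$ and $\xi'=\alpha'p'$ we have
\begin{equation}\label{eq:polar}
|\alpha-\alpha'|\le\|\xi-\xi'\|_1,\qquad\alpha\|p-p'\|_1\le2\|\xi-\xi'\|_1.
\end{equation}
By \eqref{eq:shift}, $\Phi(\alpha p)$ is $3$-Lipschitz in $p$ and $16$-Lipschitz in $\alpha$. It does not depend on $p$ when $\alpha\le1/4$. Changing first $p$ and then $\alpha$ gives the constant $3\cdot8+16=40$.

Now suppose $\|\Phi(\xi)-\xi\|_1\le1/50$. In the first case of the definition the distance is at least $3/4$. In the second it is at least $(1-\alpha)p_o+\alpha(1-p_o)\ge1/4$. So $\alpha\ge1/2$, and $\Phi(\xi)$ has the form $\alpha'\sigma_t(p)$. By \eqref{eq:polar} and \eqref{eq:metric},
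\[
|\alpha-\alpha'|\le0.02,\qquad\dist(p,\sigma_t(p))\le0.08.
\]
In the third case $t=-1$. In the fourth case $\alpha'=1$, so $t\ge0.84$. A motion that is not stopped has $\dist(p,\sigma_t(p))=|t|$, because cycles have length at least four. Hence the motion stops at a vertex $v$, and $p_v\ge0.92$. In the fourth case $v$ is a sink. In the third case it is a source, and $v=o$ would give $\alpha'\ge p_o\ge0.92>\alpha+0.02$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Let $Y=\{se_u+te_v:u\text{ even},\ v\text{ odd},\ s,t\in[0,1]\}$, a union of squares. The values of $\Phi$ lie in $X\cap Y$. Give each $v\in V$ a codeword $c_v\in\{\pm1\}^\ell$ and let $B=2\ell$. A point $y\in[-1,1]^B$ has an even half and an odd half, and $y^{(v)}$ denotes the half with the parity of $v$. We define three maps.

\emph{Retraction.} Let $R:Y\to X$ be the identity on a square whose vertices $u,v$ are adjacent. On the other squares let $R(se_u+te_v)=(s-t)_+e_u+(t-s)_+e_v$. Both rules give the identity when $st=0$, so $R$ is well defined, and it fixes $X\cap Y$. It is $1$-Lipschitz on each square. Any two points of $Y$ are joined by a path through squares whose length is their distance: change the even part, through zero if needed, and then the odd part. So $R$ is $1$-Lipschitz.

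\emph{Decoding.} Let $\Dec(y)_v=(1-\|y^{(v)}-c_v\|/\rho)_+$. Distinct codewords satisfy $\|c_u-c_v\|\ge2\rho$, so each half gives at most one nonzero coordinate. Hence $\Dec$ maps into $Y$ and is $(4/\rho)$-Lipschitz.

\emph{Encoding.} Let $\Enc(se_u+te_v)=(\phi(s)c_u,\phi(t)c_v)$, where $\phi(t)=\min\{200t,\,1-\rho+\rho t\}$. Since $\phi(0)=0$, this map is well defined and $200$-Lipschitz. Consider decoding the half $\phi(t)c_v$. Its distance to any other codeword is at least $1-\phi(t)+2\rho\phi(t)\ge\rho$, so only coordinate $v$ can be nonzero. That coordinate equals $t$ if $t\ge1/200$, and lies in $[0,t]$ otherwise. Therefore $\|\Dec(\Enc(\xi))-\xi\|_1\le1/100$ on $Y$.

Let $f=\Enc\circ\Phi\circ R\circ\Dec$, which has Lipschitz constant $L_0=32000/\rho$. Evaluating it requires only the neighbors of the at most two decoded vertices. Let $\epsilon_0=\rho/400$. If $\|f(y)-y\|\le\epsilon_0$ and $\xi=R(\Dec(y))$, then, since $R$ fixes $\Phi(\xi)$,
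\[
\|\xi-\Phi(\xi)\|_1\le\|\Dec(y)-\Dec(f(y))\|_1+\|\Dec(\Enc(\Phi(\xi)))-\Phi(\xi)\|_1\le1/50.
\]
By Lemma~\ref{lem:cone}, $\xi$ identifies an end.
\end{proof}

\section{Proofs in Section~\ref{sec:game}}\label{apx:game}

\subsection{Analysis of the Minority Game}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Let $M_0=\lceil(8\eta^{-2\kappa-1}/\beta)^2\rceil$. Since $A/\delta\ge2$, we can choose $\kappa'$ so that $W\ge M_0\eta^{-\kappa}$ and $W\ge\binom A2T$. Then $m\ge WB$ implies $M\ge M_0$. Computing all $F^{aa'}(z)$ takes $\binom A2T\le W$ evaluations.

Fix $\pi$ and let $z=z(\pi)$. Suppose that none of the evaluations for $z$ is at an $\epsilon$-fixed point. We show that $\Gap(\pi)\ge(1-1/A-\delta)m$. Let $a^*_k$ be the target of group $k$ at $z$.

\emph{Targets are unpopular.} Since $|\theta_k|\le2$, the winner of a comparison between $a$ and $a'$ has $z_k$-probability at most $\min\{z_k(a),z_k(a')\}+2\beta$. By induction along the knockout,
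\begin{equation}\label{eq:unpop}
z_k(a^*_k)\le\min_az_k(a)+2A\beta\le1/A+\delta/4.
\end{equation}

\emph{Most groups are far from a tie.} Call group $k$ \emph{firm} if $|F^{aa'}_k(z)|>\eta^\kappa$ for all pairs. By Theorem~\ref{thm:amp}(c), the fraction of groups that are not firm is at most $\binom A2\eta\le\delta/4$.

\emph{Sampling noise is small.} Draw $\a\sim\pi$. Let $E_k$ be the event that $|F^{aa'}_k(z(\a))-F^{aa'}_k(z)|>\eta^\kappa/2$ for some pair. The difference of the frequencies of $a$ and $a'$ in a group is an average of $M$ independent variables in $[-1,1]$. Its mean absolute deviation is therefore at most $1/\sqrt M$. The map $x\mapsto x-\theta(x)$ is $2\eta^{-\kappa}$-Lipschitz, so
\[
\E\|F^{aa'}(z(\a))-F^{aa'}(z)\|\le\frac{2\eta^{-\kappa}}{\beta\sqrt M}.
\]
By Markov's inequality and a union bound over the pairs,
\begin{equation}\label{eq:noise}
\avg_k\P(E_k)\le\frac{2A^2\eta^{-2\kappa}}{\beta\sqrt M}\le\frac{A^2\eta}{4}=\frac\delta8.
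\end{equation}

\emph{One deviation does not change a firm target.} Changing one player's action changes the vector $x$ by at most $2/(\beta M)$ in $\|\cdot\|_1$. A map from $\R^N$ to itself has the same Lipschitz constant for $\|\cdot\|$ and for $\|\cdot\|_1$. So each coordinate of $F^{aa'}$ changes by at most $4\eta^{-\kappa}/(\beta M)\le\eta^\kappa/2$. Thus, if $k$ is firm and $E_k$ does not occur, every $F_k^{aa'}$ has the same sign as at $z$, both at $\a$ and after any single deviation from $\a$. In both situations the target of group $k$ is $a^*_k$.

Now let player $j$ belong to a firm group $k$. Playing $a^*_k$ earns at least $1-\P(E_k)$, while following $\pi_j$ earns at most $\pi_j(a^*_k)+\P(E_k)$. The average of $\pi_j(a^*_k)$ over the group is $z_k(a^*_k)$. By \eqref{eq:unpop}, the average regret in the group is at least $1-1/A-\delta/4-2\P(E_k)$.

Regrets are nonnegative, so the groups that are not firm lower this bound by at most $\delta/4$ on average. With \eqref{eq:noise}, the average regret of the grouped players is at least $1-1/A-3\delta/4$. The ungrouped players form a fraction at most $N/m\le1/M\le\delta/4$, which completes the proof.
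\end{proof}

\subsection{Sample Complexity Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:game} with $\epsilon_0$, $L_0$ and $\delta/2$, so that $W=(2A/\delta)^{\kappa'}$. Since $A/\delta\ge2$, there is an absolute constant $c\ge1$ such that $\gamma=(\delta/A)^c$ satisfies
\begin{equation}\label{eq:gamma}
1/\gamma\ge4c_1W\ln(48W/\delta).
\end{equation}
If $\gamma m\le1$ the claim is trivial, so assume $\gamma m>1$. Let $\nu=\lfloor m/(c_1W)\rfloor\ge1$. Take a uniformly random directed Hamiltonian path on $\{0,1\}^\nu$ starting at $0^\nu$, and let $f$ be its map from Proposition~\ref{prop:base}. Then $m\ge WB$. The Markov game plays $\G(f,\delta/2)$ at every timestep.

With one state, the gap of a strategy is the sum of its $H$ one-shot gaps. Suppose $\Gap(\widehat\pi)<(1-1/A-\delta)mH$. Then at least a $\delta/2$ fraction of the timesteps have one-shot gap below $(1-1/A-\delta/2)m$, because $(1-\delta/2)(1-1/A-\delta/2)\ge1-1/A-\delta$.

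Let the learner succeed with probability $p$. We use it to find the end of the path. Answer each of its samples with at most $2W$ queries. Then pick a uniform timestep $h$ and compute all $F^{aa'}(z(\widehat\pi_h))$. By Propositions~\ref{prop:base} and~\ref{prop:game}, this identifies the end with probability at least $p\delta/2$, using at most $2W(n+1)$ queries. Lemma~\ref{lem:path} gives $p\delta/2\le12W(n+1)2^{-\nu}$. Hence
\[
p\le(n+1)\frac{48W}{\delta}\,2^{-m/(c_1W)}\le(n+1)\frac{48W}{\delta}\,e^{-m/(2c_1W)}\le(n+1)e^{-\gamma m}.
\]
The last step holds because, by \eqref{eq:gamma} and $\gamma m>1$, the number $m/(4c_1W)$ is at least $\ln(48W/\delta)$ and at least $\gamma m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let the players in a set $U$ act uniformly, and let the others follow any strategies. Fix $j\in U$, and let $Q_{h,j}(s,a)$ be the optimal action-value function of player $j$ against $\pi_{-j}$. Telescoping along a trajectory of $\pi$ gives
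\[
\reg_j(\pi)=\sum_{h=1}^H\E_\pi\Big[\max_aQ_{h,j}(s_h,a)-\avg_aQ_{h,j}(s_h,a)\Big].
\]
Fix $(h,s)$. Let $\bar P$ be the law of the next state $s'$ under $\pi$, and let $P^{j,a}$ be its law given $a_j=a$. Let $t_j$ be the largest total variation distance between $P^{j,a}$ and $\bar P$ over $a$. In the bracket, the immediate reward contributes at most $1-1/A$ and the continuation value at most $Ht_j$.

The mutual information $I(a_j;s')$ equals $\avg_a\mathrm{KL}(P^{j,a}\|\bar P)$, so Pinsker's inequality gives $t_j^2\le A\,I(a_j;s')$. The actions are independent, so $\sum_jI(a_j;s')\le I(\a;s')\le\ln S$. By Cauchy--Schwarz, $\sum_{j\in U}t_j\le\sqrt{mA\ln S}$. Therefore
\begin{equation}\label{eq:unif}
\sum_{j\in U}\reg_j(\pi)\le(1-1/A)|U|H+H^2\sqrt{mA\ln S}.
\end{equation}
Taking $U=[m]$ proves the first claim.

For the second, let $U$ consist of the last $m-m'$ players, and treat their uniform play as part of the environment. Deleting their actions and rewards from uniform data leaves uniform data for the resulting $m'$-player game. In that game $p_{\min}=1/(SA^{m'})$ and $C(\pi^*)\le SA^{m'}$. By \eqref{eq:cd}, $A^{m'}\mathrm{poly}(m,A,S,H)$ samples make the total regret of the first $m'$ players at most $1$ with probability $0.99$. Adding \eqref{eq:unif} finishes the proof.
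\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
An $(\epsilon,\delta)$-weak NE has gap at most $(1-(1-\epsilon)(1-\delta))m$. This is below $(1-1/A-\delta')m$ for some constant $\delta'>0$, so Theorem~\ref{thm:main} applies.

For sharpness, let each player mix uniformly over its own independent, uniformly random set of $l$ actions. Given the sets of the others, fix a best response of player $j$. It lies in the set of player $j$ with probability $l/A$, and in that case the regret of player $j$ is at most $1-1/l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Let $K=\lfloor C/(mA)\rfloor$, so that $C/(2mA)\le K\le A^m$. Fix $K$ distinct joint actions, called candidates. At each timestep, let the data distribution be uniform over the joint actions that differ from some candidate in at most one player. There are at most $K(1+m(A-1))\le C$ of them, so $p_{\min}\ge1/C$.

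Draw $\G$ from Theorem~\ref{thm:main} with parameter $\delta/2$, and independently draw a uniform candidate $\a^*$. Let $\G'$ be $\G$ with all rewards at $\a^*$ raised to $1$. Always playing $\a^*$ is an NE $\pi^*$ of $\G'$. Its unilateral deviations stay in the support of the data, so $C(\pi^*)\le C$.

Run the learner on $\G$ and on $\G'$ with the same randomness and the same offline joint actions. The run on $\G$ is independent of $\a^*$. Let $\pi$ be its output, and consider three events.
\begin{itemize}
\item The run on $\G$ samples $\a^*$. This has probability at most $n/K$.
\item We have $\avg_h\pi_h(\a^*)>\delta/2$. At most $2/\delta$ candidates satisfy this, so it has probability at most $2/(\delta K)$.
\item The gap of $\pi$ in $\G$ is below $(1-1/A-\delta/2)mH$. By Theorem~\ref{thm:main}, this has probability at most $3(n+1)/C$.
\end{itemize}
Outside these events, both runs output $\pi$. Raising the rewards lowers no best-response value, and it raises each $V_j^\pi$ by at most $\sum_h\pi_h(\a^*)\le\delta H/2$. So the gap of $\pi$ in $\G'$ is at least $(1-1/A-\delta)mH$. The three probabilities sum to at most $4mA(n+2/\delta)/C$.
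\end{proof}

\subsection{Computational Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:ppad}]
By decreasing $\delta$, $\epsilon_1$ and $\delta_1$ we may assume that they are rational. In both parts we use $\G(f,\delta)$ with $m=\lceil W\rceil B$ players. Then $T$, $D$ and $M$ are bounded by constants.

(a) Let $f$ come from a line instance given by circuits. If $\|y^{(v)}-c_v\|<\rho$, the sign vector of $y^{(v)}$ differs from $c_v$ in fewer than $\rho\ell$ positions, so the decoder of the code finds $v$. All vectors in $X$ and $Y$ have at most two nonzero entries. Hence $f$ can be evaluated exactly at rational points in polynomial time. Since $T$ is constant, the same holds for $\theta$ and for the rewards, so a reward circuit can be built in polynomial time. By Propositions~\ref{prop:base} and~\ref{prop:game}, a strategy with the stated gap yields an end in polynomial time.

(b) Consider a graphical game with $B$ players and actions $\pm1$, and describe a strategy by its vector of means $y\in[-1,1]^B$. Let $g_b(y)\in[-1,1]$ be the expected reward of player $b$ for $+1$ minus that for $-1$. Set $f_b(y)=\proj_{[-1,1]}(y_b+g_b(y))$. The function $g_b$ is $1$-Lipschitz in the coordinate of each neighbor, so $f$ is $(1+\Delta)$-Lipschitz.

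If $g_b(y)\ge0$, the regret of player $b$ is
\[
g_b(y)(1-y_b)/2\le\min\{g_b(y),1-y_b\}=|f_b(y)-y_b|,
\]
and the case $g_b(y)<0$ is symmetric. By Markov's inequality, every $\epsilon_1\delta_1$-fixed point is an $(\epsilon_1,\delta_1)$-weak NE. Proposition~\ref{prop:game} with $\epsilon=\epsilon_1\delta_1$ gives the reduction.

It remains to bound the degree. Form the undirected union of the game graph and the expander, which has bounded degree, and place each walk at its first vertex. In round $i$, the update of walk $k$ uses only walks whose $i$-th vertex is $b_i(k)$ or one of its neighbors in the game graph. These walks are placed within distance $2T$ of $k$. So $\theta_k$ depends only on walks placed within distance $2T^2$. Each vertex holds $D^{T-1}$ walks, and each walk corresponds to $M$ players. Hence $\G(f,\delta)$ is a graphical game of bounded degree, and its reward tables can be computed in polynomial time.
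\end{proof}

\section{Technical Lemmas}

Both lemmas are standard, and we prove them in the form used above.

\begin{lemma}\label{lem:walk}
Let $P$ be a doubly stochastic $B\times B$ matrix with $\|P-\mathbf 1\mathbf 1^\top/B\|_{\mathrm{op}}\le\mu$, and let $b_1,\dots,b_t$ be its random walk from a uniform start. If $\phi_1,\dots,\phi_t:[B]\to[0,G]$ each have mean at most $\alpha$, then $\E\prod_i\phi_i(b_i)\le(\alpha+\mu G)^t$.
\end{lemma}

\begin{proof}
Let $u=\mathbf 1/\sqrt B$ and $\Psi_i=\mathrm{diag}(\sqrt{\phi_i})$. The expectation equals
\[
(\Psi_1u)^\top(\Psi_1P\Psi_2)\cdots(\Psi_{t-1}P\Psi_t)(\Psi_tu).
\]
Each $\Psi_iu$ has Euclidean norm at most $\sqrt\alpha$. Writing $P=uu^\top+(P-uu^\top)$ gives $\|\Psi_iP\Psi_{i+1}\|_{\mathrm{op}}\le\alpha+\mu G$. So the expectation is at most $\alpha(\alpha+\mu G)^{t-1}$.
\end{proof}

\begin{lemma}\label{lem:path}
For a uniformly random directed Hamiltonian path on $\{0,1\}^\nu$ starting at $0^\nu$, an algorithm with $q$ queries outputs the last vertex with probability at most $4(q+1)2^{-\nu}$.
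\end{lemma}

\begin{proof}
We may assume that $q+1\le2^\nu/4$ and that the algorithm is deterministic. Count its output as one more query. Until the last vertex is queried, the answers say exactly that the path contains a certain set of at most $2q$ edges. These edges split the vertices into at least $2^\nu-2q$ segments. Given the answers, the segment containing $0^\nu$ comes first, and the others follow in uniformly random order. So the next query is the last vertex with probability at most $1/(2^\nu-2q-1)\le2^{1-\nu}$. A union bound over the $q+1$ queries completes the proof.
\end{proof}

\end{document}
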